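# When Global Flatness Helps: A Sharp Generalization Threshold for Quadratic Networks under Class Skew

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware methods for heterogeneous clients assume that a flat global loss generalizes better than flat local losses. The decentralized algorithm GFlat accordingly mixes a global and a local perturbation with weight $s$. We determine when this helps in a solvable setting: wide two-layer quadratic networks with square loss, fitted to a Gaussian mixture with binary labels whose noise is orthogonal to the class means. Each client holds $k$ of $C$ classes. The sample size $N$ and noise dimension $d$ satisfy $d\ll N\le d^{5/4}$, the squared signal strength has order $\sqrt{N/d}$, and the perturbation radius is small. We prove a sharp threshold for the min-max objective behind GFlat. On one side, every minimizer has vanishing squared test error. On the other, every minimizer fits the training set and is asymptotically no better than the zero predictor. There are explicit parameter ranges in which global flatness succeeds and local flatness fails, and ranges with the opposite outcome. For suitable anisotropic noise, both fail while a strict mixture succeeds. The results concern minimizers of the objective, not the iterates of an algorithm.

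## 1 Introduction

In decentralized learning, clients train a common model by exchanging updates with their neighbors Lian et al. (2017). Accuracy drops when each client sees only a few classes. SADDLe Choudhary et al. (2025) responds by running Sharpness-Aware Minimization (SAM) Foret et al. (2021) at every client. Choudhary, Aketi & Roy (TMLR) argue that this flattens the wrong losses, since the deployed model is evaluated on all classes. Their algorithm GFlat gives weight $s$ to an estimated global perturbation and weight $1-s$ to the local one. They report that $s$ between $0.5$ and $1$ works best, and that stronger heterogeneity favors larger $s$.

Their analysis concerns convergence to stationary points, so it leaves the motivating question open: does global flatness select a better predictor? There is reason for doubt. In centralized training, SAM tends to generalize better when each perturbation is computed from fewer samples Foret et al. (2021); Andriushchenko & Flammarion (2022). That evidence favors local perturbations.

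In this work, we show that heterogeneity can reverse the ranking, and we locate the reversal exactly. A network can fit its data by detecting classes or by memorizing noise. A class detector contributes curvature only on its own class. Pooling the data dilutes this curvature, whereas a client holding that class sees all of it. Memorizing neurons contribute curvature on every client. Local flatness therefore charges a heterogeneity-dependent premium for the features that generalize.

Our contributions hold for quadratic networks in the high-dimensional mixture model of Assumptions 1–3:

- For every fixed $s\in[0,1]$, we give an explicit boundary between vanishing and trivial squared test error. It applies to all near-minimizers of the mixed sharpness-aware objective at small radius (Theorem 1).
- For isotropic noise, global flatness succeeds on a larger range of signal strengths than local flatness exactly when $C/k>1+\lim d/m$, where $m$ is the local sample size. We compute the critical weight $s$ (Corollary 2).
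- For a family of anisotropic noise laws, a strict mixture succeeds where both $s=0$ and $s=1$ fail (Corollary 3).
- The advantage of global flatness extends to arbitrary class shares with sufficient skew, for equal-sized clients and balanced classes (Corollary 4).

## 2 Related Work

### 2.1 Flatness under Data Heterogeneity

Qu et al. (2022) apply SAM locally in federated learning. Later methods steer the perturbation toward the global loss Sun et al. (2023); Fan et al. (2024); Liu et al. (2026). Lee & Yoon (2024) interpolate between local and global perturbations, and GFlat does so without a server. Sun & Tao (2026) quantify the first-order gap between the objectives with separate and shared perturbations. This literature provides convergence rates and upper bounds on generalization error. Upper bounds alone cannot show that one objective selects a better predictor. We know of no earlier proof that global flatness, or a strict mixture, generalizes on a problem where every locally flattest interpolant fails.

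### 2.2 Sharpness and Generalization

Wen et al. (2023a) identify the top Hessian eigenvalue as the small-radius limit of the SAM penalty. Ding et al. (2024) prove exact recovery by minimizers of the Hessian trace, including for quadratic networks. We follow them in passing from the weights to matrix variables. Wu & Su (2023) bound the test error of two-layer ReLU networks through sharpness, and show that the top eigenvalue is a weak constraint in diagonal networks. Wen et al. (2023b) and Vardhan et al. (2026) study when trace-flat interpolants generalize, and Schliserman et al. (2025) construct flat minimizers that overfit in convex problems. These results concern a single pooled dataset. Here the pooled data stay fixed, and their division among clients changes the selected predictor.

## 3 Background

Client $i\in[n]$ holds a set $D_i$ of $m$ samples, and $N=nm$. For a network $\phi_\theta$, let
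$$f_i(\theta)=\frac1{2m}\sum_{j\in D_i}(\phi_\theta(x_j)-y_j)^2,\qquad f=\frac1n\sum_{i=1}^nf_i .$$
An *interpolant* is a parameter with $f(\theta)=0$. For a radius $\rho>0$ and weight $s\in[0,1]$, we study
$$F_s(\theta)=\max_{\|u\|,\|u_1\|,\dots,\|u_n\|\le1}\ \frac1n\sum_{i=1}^nf_i\big(\theta+\rho(su+(1-s)u_i)\big).\tag{1}$$
The function $F_0$ is the objective of SADDLe, and $F_1$ is the global objective that motivates GFlat. Linearizing the inner problem gives $u=\nabla f/\|\nabla f\|$ and $u_i=\nabla f_i/\|\nabla f_i\|$. This is the GFlat perturbation with an exact global direction. Thus $F_s$ relates to GFlat as the usual min-max objective relates to SAM.

Let $J_i$ be the Jacobian of the predictions on $D_i$. The sharpness associated with (1) is
$$S_s(\theta)=\max_{\|u\|,\|u_1\|,\dots,\|u_n\|\le1}\ \frac1N\sum_{i=1}^n\|J_i(su+(1-s)u_i)\|^2 .\tag{2}$$
At an interpolant, $S_1=\lambda_{\max}(\nabla^2f)$ is the global sharpness and $S_0=\frac1n\sum_i\lambda_{\max}(\nabla^2f_i)$ is the average local sharpness. The triangle inequality gives
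$$\sqrt{S_s}\le s\sqrt{S_1}+(1-s)\sqrt{S_0}.\tag{3}$$

## 4 Methodology

We use two-layer networks with quadratic activation and fixed output signs:
$$\phi_\theta(x)=\|U^\top x\|^2-\|V^\top x\|^2,\qquad\theta=(U,V).$$
Both $U$ and $V$ have at least as many columns as the input dimension. Set $M=UU^\top-VV^\top$ and $B=UU^\top+VV^\top$. The realizable pairs are exactly those with $-B\preceq M\preceq B$, and
$$\phi_\theta(x)=x^\top Mx,\qquad\langle\nabla_\theta\phi_\theta(x),\nabla_\theta\phi_\theta(x')\rangle=4\,(x^\top x')(x^\top Bx').\tag{4}$$
Predictions depend only on $M$, and sharpness depends only on $B$.

Our argument compares two interpolants. The *detector* has one neuron per class and zero test error. The *memorizer* uses only the noise coordinates. Table 1 previews their sharpness for isotropic noise.

**Table 1:** Leading-order sharpness for isotropic noise, in units of $2\sqrt{N/d}$. Here $a$ is the normalized signal strength, $H=C/k$, and $\delta=\lim d/m$.

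| Interpolant | Global sharpness | Local sharpness |
|---|---|---|
| Detector | $a$ | $aH$ |
| Memorizer | $1$ | $1+\delta$ |

Measuring sharpness locally inflates the detector's cost through class skew, and the memorizer's cost through small local samples. The main step of the proof is a lower bound, uniform over all networks, showing that no other way of fitting the data is asymptotically cheaper than the better of these two.

## 5 Generalization Analysis

All limits are taken as $d\to\infty$.

**Assumption 1** *Mixture data.* The number of classes $C$ is fixed and even. Half the classes have label $y_c=1$, and the others have $y_c=-1$. A sample of class $c$ is
$$x=(\Delta e_c,\ \Sigma^{1/2}w)\in\mathbb R^C\times\mathbb R^d,\qquad w\sim\mathcal N(0,I_d),$$
independently of all other samples. The eigenvalues of $\Sigma$ lie in a fixed finite subset of $(0,\infty)$, each value having positive limiting frequency. We write $\sigma$ for a random variable with this limiting law.

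**Assumption 2** *Class skew.* For a fixed $k$, each client holds $m/k$ samples from each of $k$ classes, and all classes are held by equally many clients. The heterogeneity level is $H=C/k$.

**Assumption 3** *Scaling.* We have $N/d\to\infty$ and $N\le d^{5/4}$. With $\tau=\frac12\sqrt{N/d}$,
$$\frac{\Delta^2}{C\tau}\to a\in(0,\infty),\qquad\frac{\operatorname{tr}\Sigma}{m}\to\delta\in[0,\infty).$$

The choice of coordinates is immaterial, since the network class and the perturbation norm are rotation invariant. Assumption 2 is a shard partition in the style of McMahan et al. (2017), and $k=C$ is the homogeneous case. Assumption 3 allows a fixed number of clients, in which case $\delta=0$.

The test error is $\operatorname{Err}(\theta)=\mathbb E(\phi_\theta(x)-y)^2$, for a fresh sample from a uniformly random class. The zero predictor has error $1$. For $\lambda\ge0$, define
$$\gamma(\lambda)=\max_{0<v<\sigma_{\min}+\lambda}2\left(\mathbb E\,\frac1{v(\sigma+\lambda-v)}\right)^{-1/2}.\tag{5}$$
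Let $\mathcal M$ be the set of $(G,Q)\in[0,\infty)^2$ such that $G+\lambda Q\ge\gamma(\lambda)$ for all $\lambda\in[0,\delta]$. The costs of detection and memorization are
$$\Phi(s)=\sqrt a\,\big(s+(1-s)\sqrt H\big),\qquad\Psi(s)=\inf_{(G,Q)\in\mathcal M}\Big(s\sqrt G+(1-s)\sqrt{G+\delta Q}\Big).\tag{6}$$

**Theorem 1** *Suppose Assumptions 1–3 hold. Fix $s\in[0,1]$, and let $\rho>0$ satisfy $\rho^2d\to0$. Let $\hat\theta$ be either*

- *any network whose value of $F_s$ is within a factor $1+o(1)$ of the infimum, or*
- *any interpolant whose value of $S_s$ is within a factor $1+o(1)$ of the infimum over interpolants.*

*Then, in probability, $f(\hat\theta)\to0$ and $S_s(\hat\theta)/(4\tau)\to\min\{\Phi(s),\Psi(s)\}^2$. Moreover:*

1. *If $\Phi(s)<\Psi(s)$, then $\operatorname{Err}(\hat\theta)\to0$ in probability.*
2. *If $\Phi(s)>\Psi(s)$, then $\operatorname{Err}(\hat\theta)\ge1-o_P(1)$.*

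The proof is in Appendix A. We say that $s$ *succeeds* when the first conclusion holds and *fails* when the second does. For isotropic noise the boundary is elementary.

**Corollary 2** *In the setting of Theorem 1, let $\Sigma=I$ and*
$$a^\star(s)=\left(\frac{s+(1-s)\sqrt{1+\delta}}{s+(1-s)\sqrt H}\right)^2 .$$
*Then $s$ succeeds if $a<a^\star(s)$ and fails if $a>a^\star(s)$. The function $a^\star$ is strictly increasing if $H>1+\delta$ and strictly decreasing if $H<1+\delta$. When $(1+\delta)/H<a<1$, all weights above*
$$s^\star=\frac{\sqrt{aH}-\sqrt{1+\delta}}{\sqrt{aH}-\sqrt{1+\delta}+1-\sqrt a}\in(0,1)\tag{7}$$
*succeed, and all weights below it fail. When $1<a<(1+\delta)/H$, the two sides are exchanged.*

With anisotropic noise, the memorizer that is cheapest globally can differ from the one that is cheapest locally. A mixed perturbation makes a single network pay both costs, which can exclude both memorizers.

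**Corollary 3** *In the setting of Theorem 1, let $H\ge34$ and $\delta=1$. Let $\sigma=H^{-2}$ with probability $H^{-2}$, and $\sigma=1$ otherwise. For every $a$ in the nonempty interval*
$$\frac2{\sqrt{H^2-1}}<a<\frac1{\sqrt{8H+16}},$$
*both $s=0$ and $s=1$ fail, while $s=\sqrt H/(1+\sqrt H)$ succeeds.*

The separation between the endpoints does not require a regular partition.

**Corollary 4** *Replace Assumption 2 by the following. Client $i$ has $m$ samples with arbitrary deterministic class shares $p_{ic}$, where $\frac1n\sum_ip_{ic}=1/C$ for all $c$. Put*
$$H_0=\liminf\ C^2\min_c\frac1n\sum_ip_{ic}^2 .$$
*If $\gamma(\delta)/H_0<a<\gamma(0)$, then $s=1$ succeeds and $s=0$ fails.*

**Remark 1.** The function $\Psi$ is concave and does not depend on $H$. The function $\Phi$ is affine in $s$ and, for $s<1$, increases with $H$. Hence $\{s:\Phi(s)<\Psi(s)\}$ is an interval, possibly empty, which shrinks as heterogeneity grows. The outcome at $s=1$ does not depend on $H$.

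**Remark 2.** Increasing $a$ makes the classes easier to separate, but it also makes their detectors sharper. Failure in Theorem 1 is caused by the objective's choice among fits, since the data always contain enough information.

## 6 Examples

Table 2 evaluates Corollary 2 for ten classes and ten clients. These values come from the formula, not from experiments. They agree qualitatively with the reported behavior of GFlat: the weight must be large enough, and the required value rises with the skew.

**Table 2:** Critical weight $s^\star$, rounded, for $C=n=10$, $\Sigma=I$ and $a=1/2$. Larger weights succeed. For $k>5$, every weight succeeds.

| Classes per client $k$ | 5 | 4 | 3 | 2 | 1 |
|---|---|---|---|---|---|
| $s^\star$ | 0 | 0.29 | 0.50 | 0.66 | 0.81 |

For an instance of Corollary 3, take $C=100$, $k=1$ and $a=0.03$. Purely local and purely global flatness both give trivial test error, while $s=10/11$ gives vanishing test error.

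## 7 Limitations and Future Work

We analyze a common model and an exact inner maximization. We do not prove that GFlat's iterates reach a minimizer of (1), so gossip error and the estimate of the global direction are outside our scope. Failure refers to squared error and makes no claim about the sign of a very small prediction. The boundary $\Phi=\Psi$ is not resolved. The architecture, the mixture model and the signal scale are restrictive, and we have not optimized the exponent $5/4$. Extending the threshold to other activations is a natural next step.

## 8 Conclusion

For quadratic networks on class-skewed Gaussian mixtures in the stated scaling, the choice between local and global flatness can decide whether a network learns or memorizes. Class skew favors the global perturbation, and small local datasets favor the local one. With anisotropic noise, a combination can be necessary. This gives a statistical justification for GFlat's mixed perturbation, together with exact limits on that justification.

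## A Theoretical Analysis

### A.1 Notation and Random Matrix Estimates

Statements hold with probability tending to one. The symbol $o(1)$ denotes a quantity tending to zero in probability, uniformly in $\theta$. Constants may depend on the fixed parameters. We write $\operatorname{avg}_i$ for $\frac1n\sum_i$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

Let $\mathcal I$ be one of the sets $D_i$, or the whole sample. Let $X_{\mathcal I}$ and $W_{\mathcal I}$ have rows $x_j$ and $w_j$ for $j\in\mathcal I$. Let $W_\pm$ collect the $w_j$ with label $\pm1$, and put $R_\pm=\frac2NW_\pm^\top W_\pm$. Note that $d=O(m)$, $\tau\to\infty$ and $\Delta^2\asymp\tau\le d^{1/8}$. Standard Gaussian bounds Vershynin (2018) give, simultaneously for all $\mathcal I$,
$$\begin{gathered}\|W_{\mathcal I}\|^2=O(|\mathcal I|),\qquad\|X_{\mathcal I}\|^2=O(\tau|\mathcal I|),\qquad\|R_\pm-I\|=o(1),\\ \max_j\big(\|w_j\|^2+\|x_j\|^2\big)=O(d),\qquad\max_{j\ne l}(w_j^\top w_l)^2=O(d\log N).\end{gathered}\tag{8}$$
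We use Schur's inequality $\|P\circ P'\|\le\|P\|\max_jP'_{jj}$ for positive semidefinite matrices. We also use the equivalence of the $L^1$, $L^2$ and $L^4$ norms of Gaussian polynomials of bounded degree Janson (1997).

By (5), $\gamma$ is continuous and nondecreasing, with $\sigma_{\min}+\lambda\le\gamma(\lambda)\le\sigma_{\max}+\lambda$. In particular $\Psi>0$. Taking $Q=0$ for $s=0$, and $Q$ large for $s=1$, shows that
$$\Psi(0)^2=\gamma(\delta),\qquad\Psi(1)^2=\gamma(0).\tag{9}$$

**Lemma 5** *Let $Y=\tau(R_+-R_-)$, $\Lambda=\Sigma+\lambda I$ and $Y_\lambda=\Lambda^{-1/2}Y\Lambda^{-1/2}$. Then $\|Y_\lambda\|=2/\gamma(\lambda)+o(1)$ uniformly on $[0,\delta]$. For fixed $\lambda$ and $0<z<2/\gamma(\lambda)$, there is $\kappa>0$ such that $Y_\lambda$ has at least $\kappa d$ eigenvalues above $z$ and at least $\kappa d$ below $-z$.*

*Proof:* The matrices $Z_{1,2}=(W_+\pm W_-)/\sqrt2$ are independent and standard Gaussian, and $Y=(Z_1^\top Z_2+Z_2^\top Z_1)/\sqrt{Nd}$. Conditioning on $Z_1$ gives $Z_1^\top Z_2=(Z_1^\top Z_1)^{1/2}Z$ with $Z$ a standard $d\times d$ Gaussian matrix. Since $N/d\to\infty$, the matrix $Y$ is within $o(1)$ in norm of the GOE matrix $(Z+Z^\top)/\sqrt{2d}$.

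We apply strong asymptotic freeness of GOE and deterministic matrices Fan et al. (2021). If the spectrum and empirical spectral law of a deterministic symmetric matrix converge, with the limiting spectrum equal to the support of the limiting law, then every self-adjoint polynomial in that matrix and a normalized GOE matrix converges in spectral law and in norm. The limit is the same polynomial with the GOE replaced by a free semicircular element. Hence $Y_\lambda$ has a symmetric limiting spectral law, and $\|Y_\lambda\|$ tends to the edge of its support. It remains to compute the edge.

Put $\ell=\sigma+\lambda$. The limiting moment of order $2r$ is $\mathbb E\chi_r(\ell)$, where the usual noncrossing-pairing recursion Shlyakhtenko (1996) reads
$$\chi_0=1,\qquad\chi_r(\ell)=\ell^{-1}\sum_{q=0}^{r-1}\mathbb E[\chi_q(\ell)/\ell]\ \chi_{r-1-q}(\ell).$$
For $z>0$, the series $g(\ell)=\sum_r\chi_r(\ell)z^{-2r-1}$ converges exactly when $zg=1+(g/\ell)\,\mathbb E[g/\ell]$ has a positive solution. Indeed, a convergent series solves this equation, and any positive solution bounds the partial sums by induction. Writing $\mathbb E[g/\ell]=zv$, the equation becomes
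$$g=\frac{\ell}{z(\ell-v)},\qquad z^2=\mathbb E\,\frac1{v(\ell-v)},\qquad0<v<\sigma_{\min}+\lambda .$$
The edge is the least such $z$, which is $2/\gamma(\lambda)$. The convergence is uniform because $\|Y_\lambda\|$ is $O(1)$-Lipschitz in $\lambda$. ∎

The next lemma uses the fourth-moment method for kernel matrices, as in El Karoui (2010).

**Lemma 6** *Let $w_1,\dots,w_T$ be independent standard Gaussian vectors, with $T\le d^{5/4}$. Let $P,P'\succeq0$ be deterministic with norm at most one, and let $K_{jl}=(w_j^\top Pw_l)(w_j^\top P'w_l)$. Uniformly in $T,P,P'$,*
$$\mathbb E\big\|K-(\operatorname{tr}P)(\operatorname{tr}P')I-\operatorname{tr}(PP')\mathbf 1\mathbf 1^\top\big\|=o(d^2).$$

*Proof:* Put $E_j=w_jw_j^\top-I$ and $\eta_j=\operatorname{tr}(E_jPP')$. For $j\ne l$,
$$K_{jl}=\operatorname{tr}(PP')+\eta_j+\eta_l+h_{jl},\qquad h_{jl}=\operatorname{tr}(E_jPE_lP').$$
Set $h_{jj}=0$. Since $\mathbb E\eta_j^2=O(d)$, the matrix $\eta\mathbf 1^\top+\mathbf 1\eta^\top$ has expected norm $O(T\sqrt d)$. Each remaining diagonal error has $L^4$ norm $O(d^{3/2})$, so their maximum has mean $O(T^{1/4}d^{3/2})$.

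On the space of symmetric matrices, $E_j$ is centered with covariance $2\,\mathrm{Id}$. Also $h_{jl}=\langle E_j,\mathcal TE_l\rangle$ for a self-adjoint contraction $\mathcal T$. Therefore $\mathbb Eh_{12}h_{23}h_{34}h_{41}=16\operatorname{tr}\mathcal T^4=O(d^2)$ and $\mathbb Eh_{12}^4=O((\mathbb Eh_{12}^2)^2)=O(d^4)$. Only $O(T^3)$ terms of $\operatorname{tr}h^4$ repeat an index, so $\mathbb E\|h\|^4=O(T^4d^2+T^3d^4)$. All the resulting norm bounds are $o(d^2)$. ∎

### A.2 Lower Bounds for Every Network

Split matrices into blocks, with index 1 for the signal coordinates and index 2 for the noise coordinates. For any network define
$$t_c=\Delta^2B_{cc},\qquad t=\frac1C\sum_ct_c,\qquad G=\frac{\operatorname{tr}(B_{22}\Sigma^2)}\tau,\qquad Q=\frac{\operatorname{tr}(B_{22}\Sigma)}\tau,$$
$$L=G+\delta Q,\qquad\mu=\min_{\lambda\in[0,\delta]}\frac{G+\lambda Q}{\gamma(\lambda)} .$$
Here $t$ measures capacity spent on the signal and $\mu$ measures capacity spent on the noise. The numbers $G,Q,L,\mu$ agree up to constant factors. If $\mu>0$, then $(G,Q)/\mu\in\mathcal M$. Consequently,
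$$\big(s\sqrt G+(1-s)\sqrt L\big)^2\ge\Psi(s)^2\mu .\tag{10}$$
The factorization of $M$ and Cauchy–Schwarz give $\|M_{pq}\|_*\le(\operatorname{tr}B_{pp}\operatorname{tr}B_{qq})^{1/2}$ for each block. Thus
$$\|M_{11}\|_*=O(t/\Delta^2),\qquad\|M_{12}\|_*=O(\sqrt{t\mu\tau}/\Delta),\qquad\|M_{22}\|_*=O(\tau\mu).\tag{11}$$

**Lemma 7** *Every network satisfies $1-\sqrt{2f(\theta)}\le(1+o(1))(t+\mu)$.*

*Proof:* Let $\widehat Y=\frac1N\sum_jy_jx_jx_j^\top$. By Cauchy–Schwarz, $\langle M,\widehat Y\rangle\ge1-\sqrt{2f(\theta)}$. We bound each block.

The signal block contributes $\frac1C\sum_cy_c\Delta^2M_{cc}\le t$. Since $\|\widehat Y_{12}\|=O(\Delta/\tau)$, the cross blocks contribute $O(\sqrt{t\mu/\tau})$ by (11). Finally, $\widehat Y_{22}=\Sigma^{1/2}Y\Sigma^{1/2}/(2\tau)$. From $-B\preceq M\preceq B$ we get, for every $\lambda\in[0,\delta]$,
$$\langle M_{22},\widehat Y_{22}\rangle\le\frac{\|Y_\lambda\|}{2\tau}\operatorname{tr}(B_{22}\Sigma\Lambda)=\frac{\|Y_\lambda\|}2(G+\lambda Q).$$
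Apply Lemma 5 at the $\lambda$ that defines $\mu$. ∎

Let $p_{ic}$ be the share of class $c$ at client $i$, and put $t^{(i)}=\sum_cp_{ic}t_c$. Let $v_i=\frac1m\sum_{j\in D_i}\nabla_\theta\phi_\theta(x_j)$ and $\bar v=\operatorname{avg}_iv_i$.

**Lemma 8** *Every network satisfies*
$$\operatorname{avg}_i\Big|\frac{\langle v_i,\bar v\rangle}{4\tau}-at^{(i)}-G\Big|+\operatorname{avg}_i\Big|\frac{\|v_i\|^2}{4\tau}-aC\sum_cp_{ic}^2t_c-L\Big|\le o(1)(t+\mu).$$

*Proof:* Let $A_i=\frac1m\sum_{j\in D_i}x_jx_j^\top$ and $\bar A=\operatorname{avg}_iA_i$. By (4), $\langle v_i,v_{i'}\rangle=4\operatorname{tr}(A_iBA_{i'})$. The expressions inside the absolute values are linear in $B$. So is $\Delta^4\operatorname{tr}B_{11}+\operatorname{tr}B_{22}$, which has order $\tau(t+\mu)$. Decomposing $B$ into rank-one terms, it suffices to treat $B=bb^\top$ with $b=(\alpha/\Delta^2,\beta)$ and $\|\alpha\|^2+\|\beta\|^2=1$. We must show that
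$$\begin{aligned}\langle A_ib,\bar Ab\rangle&\approx\tfrac1C\textstyle\sum_cp_{ic}\alpha_c^2+\|\Sigma\beta\|^2,\\ \|A_ib\|^2&\approx\textstyle\sum_cp_{ic}^2\alpha_c^2+\|\Sigma\beta\|^2+\delta\,\beta^\top\Sigma\beta,\end{aligned}\tag{12}$$
with average absolute error $o(1)$, uniformly in $(\alpha,\beta)$.

*Signal and cross blocks.* We have $(A_i)_{11}=\Delta^2\operatorname{diag}(p_i)$. Row $c$ of $(A_i)_{12}$ is $\Delta\sqrt{p_{ic}/m}\,\Gamma_{ic}^\top\Sigma^{1/2}$, with independent standard Gaussian vectors $\Gamma_{ic}$. Stacking these vectors gives a matrix of squared norm $O(n+d)$. Hence
$$\operatorname{avg}_i\|(A_i)_{12}\beta\|^2=O\big(\Delta^2(n+d)/N\big)=o(1).$$
By (8), $\|(A_i)_{21}\|/\Delta^2=O(1/\Delta)$ and $\|(A_i)_{22}\|=O(1)$ for all $i$, and $\|\bar A_{22}-\Sigma\|=o(1)$. It follows that $A_ib$ equals $(p_i\circ\alpha,(A_i)_{22}\beta)$ up to an error that is $o(1)$ in mean square over $i$. Also $\bar Ab=(\alpha/C,\Sigma\beta)+o(1)$.

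*Noise block.* Fix a unit vector $\beta$. Conditioning on $W_{D_i}\Sigma^{1/2}\beta$ gives
$$(A_i)_{22}\beta=\frac{\|h\|^2}m\Sigma\beta+\frac{\|\Sigma^{1/2}\beta\|\,\|h\|}m\Sigma^{1/2}w',$$
where $h\sim\mathcal N(0,I_m)$ and $w'$ is an independent standard Gaussian vector on $(\Sigma^{1/2}\beta)^\perp$. By Gaussian concentration, the quantities $\|h\|/\sqrt m$, $\|\Sigma^{1/2}w'\|/\sqrt m$ and $\langle\Sigma\beta,\Sigma^{1/2}w'\rangle/\sqrt m$ concentrate at $1$, $\sqrt\delta$ and $0$, with deviation probabilities exponentially small in $m$.

Fix $\varepsilon\in(0,1)$. Call client $i$ *bad* if $\langle(A_i)_{22}\beta,\Sigma\beta\rangle$ or $\|(A_i)_{22}\beta\|^2$ differs by more than $\varepsilon$ from the corresponding noise term in (12). A client is bad with probability at most $e^{-c_\varepsilon m}$. By independence, more than $\varepsilon n$ clients are bad with probability at most $2^ne^{-c_\varepsilon\varepsilon N}$.

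Since $N\gg d+n$, a union bound covers an $\varepsilon$-net of the sphere of size at most $(3/\varepsilon)^d$. The quantities involved are bounded and $O(1)$-Lipschitz in $\beta$. Their average error is therefore $O(\varepsilon)$ on the sphere, and by homogeneity on the ball. This proves (12). ∎

**Lemma 9** *Every network satisfies*
$$\frac{S_s(\theta)}{4\tau}\ge\Phi(s)^2t+\Psi(s)^2\mu-o(1)(t+\mu).$$

*Proof:* By homogeneity, assume $t+\mu=1$. Put $G_i=at^{(i)}+G$ and $L_i=aHt^{(i)}+L$. These numbers are bounded, and their averages are $\bar G=at+G$ and $\bar L=aHt+L$. The number $\bar G$ is bounded away from zero. Under Assumption 2, Lemma 8 says that $\langle v_i,\bar v\rangle/(4\tau)$ and $\|v_i\|^2/(4\tau)$ equal $G_i$ and $L_i$ up to average error $o(1)$.

In (2), take unit vectors $u$ along $\bar v$ and $u_i$ along $v_i$. Jensen's inequality within each client gives $S_s\ge\operatorname{avg}_i(s\langle v_i,u\rangle+(1-s)\|v_i\|)^2$. Using $z^2\ge z_0^2-2|z_0||z-z_0|$, we obtain
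$$\frac{S_s}{4\tau}\ge\operatorname{avg}_i\Big(\frac{sG_i}{\sqrt{\bar G}}+(1-s)\sqrt{L_i}\Big)^2-o(1).\tag{13}$$
The two square terms average to at least $s^2\bar G$ and $(1-s)^2\bar L$. For the cross term, we claim that
$$\operatorname{avg}_iG_i\sqrt{L_i}\ge\sqrt{\bar G}\,\big(a\sqrt H\,t+\sqrt{GL}\big).\tag{14}$$

If $L\ge HG$, the function $z\mapsto(z+G)\sqrt{Hz+L}$ is convex on $[0,\infty)$, since its second derivative has the sign of $3Hz+4L-HG$. The left side of (14) is then at least $\bar G\sqrt{\bar L}$. Cauchy–Schwarz gives $\sqrt{\bar G\bar L}\ge a\sqrt H\,t+\sqrt{GL}$, as required.

If $L<HG$, put $q=\sqrt H\,G-\sqrt{GL}\ge0$. Cauchy–Schwarz gives $\sqrt{G_iL_i}\ge\sqrt H\,G_i-q$, so $G_i\sqrt{L_i}\ge\sqrt H\,G_i^{3/2}-q\,G_i^{1/2}$. The right side is convex in $G_i$, and Jensen's inequality gives (14).

Substituting into (13) yields $S_s/(4\tau)\ge\Phi(s)^2t+(s\sqrt G+(1-s)\sqrt L)^2-o(1)$. Now apply (10). ∎

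### A.3 Matching Interpolants

**Lemma 10** *There is an interpolant with $S_s\le4\tau(\Phi(s)^2+o(1))$. For every fixed $\varepsilon>0$, there is also an interpolant with $S_s\le4\tau(\Psi(s)^2+2\varepsilon+o(1))$.*

*Proof:* Let $K_{\mathcal I}$ be the Gram matrix (4) on $\mathcal I$. It is linear in $B$, and $S_1=\|K_{[N]}\|/N$, $S_0=\operatorname{avg}_i\|K_{D_i}\|/m$.

*The detector.* Take $M_{11}=\Delta^{-2}\operatorname{diag}(y_c)$ and $B_{11}=\Delta^{-2}I$, with all other blocks zero. This network interpolates. Its Gram matrix is block diagonal over classes, and a block with $T$ samples has norm at most $4\Delta^2T+O(|\mathcal I|)$. Thus $S_1\le4\Delta^2/C+O(1)$ and $S_0\le4\Delta^2/k+O(1)$. The first claim follows from (3).

The memorizer uses only the noise block. We describe it in whitened coordinates, so that a pair $(M,B)$ of $d\times d$ matrices predicts $w^\top Mw$, with $G=\operatorname{tr}(B\Sigma)/\tau$ and $Q=\operatorname{tr}B/\tau$.

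*Step 1: choice of $\lambda$.* For $G,L\ge0$,
$$\big(s\sqrt G+(1-s)\sqrt L\big)^2=\inf_{0<\pi<1}\Big(\frac{s^2G}\pi+\frac{(1-s)^2L}{1-\pi}\Big).\tag{15}$$
When $L=G+\delta Q$, the expression being minimized is $\omega(G+\lambda Q)$, where $\omega>0$ and $\lambda\in[0,\delta]$ depend only on $s,\pi,\delta$. Choose a nearly optimal point of $\mathcal M$ in (6), and then a nearly optimal $\pi$. This fixes $\omega$ and $\lambda$ with $\omega\gamma(\lambda)\le\Psi(s)^2+\varepsilon$.

*Step 2: spectral construction.* Put $z=2/(\gamma(\lambda)+\varepsilon/\omega)$ and take $\kappa$ from Lemma 5. Let $\Pi_+$ and $\Pi_-$ project onto the top and bottom $\lfloor\kappa d\rfloor$ eigenvectors of $Y_\lambda$. Set
$$M'=\Lambda^{-1/2}(c_+\Pi_+-c_-\Pi_-)\Lambda^{-1/2},\qquad B'=\Lambda^{-1/2}(c_+\Pi_++c_-\Pi_-)\Lambda^{-1/2}.$$
For all $c_\pm>0$ we have $\langle M',Y\rangle\ge z\operatorname{tr}(B'\Lambda)>0$. Choose the ratio $c_+/c_-$ so that $\langle M',R_++R_-\rangle=0$, and the scale so that $\langle M',Y\rangle=2\tau$. With $G,Q$ computed from $B'$,
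$$\langle M',R_\pm\rangle=\pm1,\qquad\omega(G+\lambda Q)\le\Psi(s)^2+2\varepsilon,\qquad\|B'\|=O(\tau/d).\tag{16}$$
The last bound holds because $(c_++c_-)\lfloor\kappa d\rfloor=\operatorname{tr}(B'\Lambda)\le2\tau/z$. The pair $(M',B')$ depends on the data only through $R_\pm$.

*Step 3: residuals.* In the polar decomposition $W_\pm=\sqrt{N/2}\,O_\pm R_\pm^{1/2}$, the factors $O_\pm$ are uniformly distributed and independent of $(R_+,R_-)$. Each row of $O_\pm$ is distributed as the first $d$ coordinates of $g/\|g\|$, where $g\sim\mathcal N(0,I_{N/2})$.

Pad $R_\pm^{1/2}M'R_\pm^{1/2}$ with zeros to size $N/2$, and let $A$ be its traceless part. Given $R_\pm$, the residual $r_j=y_j-w_j^\top M'w_j$ has the law of $-(N/2)\,g^\top Ag/\|g\|^2$. The length and direction of $g$ are independent, and $\mathbb E\|g\|^8\ge(N/2)^4$. Hence
$$\mathbb E[r_j^4\mid R_\pm]\le\mathbb E(g^\top Ag)^4=O(\|M'\|_F^4)=O(\tau^4/d^2).$$
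It follows that
$$\|r\|=O_P\big(\tau\sqrt{N/d}\big),\qquad\max_j|r_j|=O_P\big(N^{1/4}\tau/\sqrt d\big)=o(1).\tag{17}$$

*Step 4: sharpness of $B'$.* Split the factor $x_j^\top x_l$ in (4) into its signal and noise parts. By Schur's inequality, the signal part contributes at most $4\Delta^2\|W_{\mathcal I}\|^2\|B'\|=o(\tau|\mathcal I|)$ to $\|K_{\mathcal I}\|$. The noise part has norm
$$4\max_{\|\zeta\|=1}\Big\|\Sigma^{1/2}\Big(\sum_{j\in\mathcal I}\zeta_jw_jw_j^\top\Big)B'^{1/2}\Big\|_F^2 .\tag{18}$$

To decouple the samples from $B'$, draw independent copies $\widetilde R_\pm$ of $R_\pm$, and put $\widetilde W_\pm=\sqrt{N/2}\,O_\pm\widetilde R_\pm^{1/2}$. The rows $\tilde w_j$ are independent standard Gaussian vectors, independent of $B'$. Moreover $w_j=R_\pm^{1/2}\widetilde R_\pm^{-1/2}\tilde w_j$, and these two linear maps are $I+o(1)$ in norm.

Schur's inequality bounds the Frobenius norm of $\sum\zeta_j\tilde w_j\tilde w_j^\top$, summed over either label within $\mathcal I$, by $O(\sqrt{d|\mathcal I|})$. Replacing $w_j$ by $\tilde w_j$ therefore changes the square root of (18) by $o(\sqrt{\tau|\mathcal I|})$, uniformly in $\mathcal I$.

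After this replacement, apply Lemma 6 conditionally on $B'$. It bounds (18) by $4\tau(|\mathcal I|G+Q\operatorname{tr}\Sigma)$ plus an error of mean $o(\tau d)$. Divide by $|\mathcal I|$, and apply Markov's inequality to the global error and to the average client error. This gives
$$S_1(B')\le4\tau(G+o(1)),\qquad S_0(B')\le4\tau(G+\delta Q+o(1)).\tag{19}$$

*Step 5: exact interpolation.* By Lemma 6 with $P=P'=I$, the matrix $\Omega_{jl}=(w_j^\top w_l)^2$ satisfies $\Omega\succeq\frac12d^2I$. Put
$$\nu=\Omega^{-1}r,\qquad M''=\sum_l\nu_lw_lw_l^\top,\qquad B''=\sum_l|\nu_l|w_lw_l^\top .$$
The pair $(M'+M'',B'+B'')$ is realizable and interpolates. From $\Omega\nu=r$, (8) and (17),
$$w_j^\top B''w_j\le|r_j|+2\sum_{l\ne j}\Omega_{jl}|\nu_l|\le o(1)+O_P\Big(\frac{N\tau\log N}{d^{3/2}}\Big)=o(1)$$
uniformly in $j$. By Schur's inequality, $B''$ adds at most $4\|X_{\mathcal I}\|^2\,o(1)=o(\tau|\mathcal I|)$ to each $\|K_{\mathcal I}\|$. So (19) also holds for $B'+B''$. Combining (3), (15) and (16) proves the second claim. ∎

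### A.4 Proof of Theorem 1

*Reduction to sharpness.* We first show that both kinds of $\hat\theta$ satisfy
$$f(\hat\theta)=o(1),\qquad S_s(\hat\theta)\le4\tau\big(\min\{\Phi(s),\Psi(s)\}^2+o(1)\big).\tag{20}$$
For interpolants this follows from Lemma 10, since $\varepsilon$ is arbitrary. For the objective $F_s$, use the exact expansion
$$\phi_{\theta+\xi}(x)=\phi_\theta(x)+\langle\nabla_\theta\phi_\theta(x),\xi\rangle+\phi_\xi(x).$$
The last term is even in $\xi$. Averaging the loss over a family of perturbations and its negative gives $F_s\ge\rho^2S_s/2$ at every $\theta$. The zero perturbation gives $F_s\ge f$.

For $\|\xi\|\le\rho$, (8) yields $\sum_{j\in D_i}\phi_\xi(x_j)^2\le\rho^4\max_j\|x_j\|^2\,\|X_{D_i}\|^2=O(\rho^4d\tau m)$. Since $\rho^2d\to0$, every interpolant satisfies $\sqrt{2F_s}\le\rho(\sqrt{S_s}+o(\sqrt\tau))$. Lemma 10 now gives
$$\inf F_s\le2\rho^2\tau\big(\min\{\Phi(s),\Psi(s)\}^2+o(1)\big).$$
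As $\rho^2\tau\to0$, (20) follows.

*The dichotomy.* Evaluate $t$ and $\mu$ at $\hat\theta$, and abbreviate $\Phi=\Phi(s)$, $\Psi=\Psi(s)$. Lemma 9 and (20) imply $t+\mu=O(1)$. Together with Lemma 7, they give
$$t+\mu\ge1-o(1),\qquad\Phi^2t+\Psi^2\mu-o(1)\le\frac{S_s(\hat\theta)}{4\tau}\le\min\{\Phi,\Psi\}^2+o(1).$$
This proves the limit of $S_s(\hat\theta)/(4\tau)$. It also forces $t=o(1)$ when $\Phi>\Psi$, and $\mu=o(1)$ when $\Phi<\Psi$.

*Failure.* On class $c$, the mean prediction is $\Delta^2M_{cc}+\operatorname{tr}(M_{22}\Sigma)$. The labels sum to zero, so $\mathbb E[y\phi_{\hat\theta}(x)]\le t$. When $\Phi>\Psi$, this gives $\operatorname{Err}(\hat\theta)\ge1-2t=1-o(1)$.

*Success.* Let $\Phi<\Psi$ and fix $\varepsilon\in(0,1)$. With probability tending to one, $\hat\theta$ lies in the deterministic class $\Theta=\{\theta:t\le2,\ \mu\le\varepsilon\}$. For independent uniform signs $\epsilon_j$, the signal, cross and noise blocks of $\frac1N\sum_j\epsilon_jx_jx_j^\top$ have expected norms $O(\Delta^2/\sqrt N)$, $O(\Delta/\tau)$ and $O(1/\tau)$. By (11), the Rademacher complexity of $\Theta$ is $O(\varepsilon)+o(1)$.

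The samples are independent and the classes are balanced. Symmetrization and contraction Ledoux & Talagrand (1991) therefore give
$$\mathbb E\sup_{\theta\in\Theta}\Big(\mathbb E|\phi_\theta(x)-y|-\frac1N\sum_j|\phi_\theta(x_j)-y_j|\Big)=O(\varepsilon)+o(1).$$
The supremum is nonnegative because $0\in\Theta$. At $\hat\theta$, the empirical term is at most $\sqrt{2f(\hat\theta)}=o(1)$. Since $\varepsilon$ is arbitrary, Markov's inequality shows that the population absolute error of $\hat\theta$ is $o(1)$.

Within each of the $C$ classes, $\phi_{\hat\theta}(x)-y$ is a Gaussian polynomial of degree at most two. Its $L^2$ norm is at most a constant times its $L^1$ norm. Hence $\operatorname{Err}(\hat\theta)=o(1)$. ∎

### A.5 Proofs of the Corollaries

*Corollary 2.* For $\Sigma=I$ we have $\gamma(\lambda)=1+\lambda$. Every point of $\mathcal M$ satisfies $G\ge1$ and $G+\delta Q\ge1+\delta$, and $(1,1)\in\mathcal M$ attains both bounds. Thus $\Psi(s)=s+(1-s)\sqrt{1+\delta}$. The claims follow by comparing two affine functions of $s$. ∎

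*Corollary 3.* Since $\sigma\le1$, (9) gives $\Psi(0)^2=\gamma(1)\le2<aH$. So $s=0$ fails. For $0<v<H^{-2}$, the atom at $\sigma=1$ alone gives
$$\mathbb E\,\frac1{v(\sigma-v)}\ge\frac{1-H^{-2}}v\ge H^2-1 .$$
Hence $\Psi(1)^2=\gamma(0)\le2/\sqrt{H^2-1}<a$, and $s=1$ fails.

Now let $s=\sqrt H/(1+\sqrt H)$, so that $1-s=s/\sqrt H$ and $\Phi(s)^2=4as^2$. For $(G,Q)\in\mathcal M$,
$$\big(s\sqrt G+(1-s)\sqrt{G+Q}\big)^2\ge s^2(G+Q/H)\ge s^2\gamma(1/H).$$
With $\lambda=1/H$ and $v=1/(2H)$, the expectation in (5) is at most $2H(2H\cdot H^{-2}+1)=2H+4$. Therefore $\Psi(s)^2\ge2s^2/\sqrt{2H+4}>4as^2$, and this weight succeeds. The interval for $a$ is nonempty when $H^2-32H-65>0$, which holds for $H\ge34$. ∎

*Corollary 4.* The functions $F_1$ and $S_1$ depend only on the pooled sample. Theorem 1 with $n=1$ and $k=C$, together with (9), shows that $s=1$ succeeds.

Lemmas 5–8 and the memorizer in Lemma 10 use only equal client sizes and balanced classes. For $s=0$, Jensen's inequality, Lemma 8 and $L\ge\gamma(\delta)\mu$ give
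$$\frac{S_0}{4\tau}\ge\operatorname{avg}_i\frac{\|v_i\|^2}{4\tau}\ge aH_0\,t+\gamma(\delta)\mu-o(1)(t+\mu).$$
The memorizer and the reduction in Appendix A.4 give $f(\hat\theta)=o(1)$ and $S_0(\hat\theta)\le4\tau(\gamma(\delta)+o(1))$. Since $aH_0>\gamma(\delta)$, Lemma 7 forces $t=o(1)$. Hence $\operatorname{Err}(\hat\theta)\ge1-2t=1-o(1)$. ∎
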